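\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the upper product transform of a copula:\\ a short proof of the reflection theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The upper product transform \(\cT(C)=C\vee\Pi\) of a bivariate copula connects Wasserstein correlations with rearranged dependence measures. Ansari showed that \(\cT^2(C)\) is the increasing rearranged copula \(C^\uparrow\), that \(\cT(C^\uparrow)=\cT(C)\), and that \(\cT\) detects both independence and perfect functional dependence. We give a short, self-contained proof of these results for all bivariate copulas. Fubini's theorem gives two expressions for the area under a decreasing function inside a rectangle \([0,a]\times[0,b]\), and the two identities for \(\cT\) are the cases \(b=1\) and \(a=1\). The proof needs no auxiliary copula operator, no calculus of generalized inverses, no convex duality, and no stochastic orders.
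\end{abstract}

\noindent\textbf{Keywords } conditional comonotonicity; copula product; dependence measure; rearrangement; stochastically increasing copula

\section{Introduction and main results}\label{sec:intro}

How strongly a response \(Y\) is determined by a predictor \(X\) is commonly measured by a coefficient with values in \([0,1]\) that vanishes exactly under independence and equals \(1\) exactly under \emph{perfect dependence}, that is, when \(Y=\varphi(X)\) almost surely for a measurable function \(\varphi\). Examples are Chatterjee's rank correlation \cite{Chatterjee,DSS}, Wasserstein correlations \cite{Wiesel}, and rearranged dependence measures \cite{SDS}. Ansari \cite{Ansari} discovered that, for uniform marginals, the last two classes are governed by a single copula transform and its square. In this note, we simplify the proof of his main results.

Throughout, \(I=[0,1]\) carries the Lebesgue measure \(\lambda\), and monotonicity is meant in the weak sense. We write \(\cC\) for the class of bivariate copulas, i.e., of distribution functions of pairs \((Y,X)\) with uniform marginals on \(I\). It contains \(\Pi(v,u)=vu\) and \(M(v,u)=\min\{v,u\}\). If \((Y,X)\sim C\) and \(Y\) perfectly depends on \(X\), then \(C\) is a \emph{perfect dependence copula}.

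\subsection{Rearranged copulas and upper products}

For \(C\in\cC\) and \(v\in I\), put \(h_v:=\partial_2C(v,\cdot)\). The copula \(C\) is \emph{stochastically increasing} (SI) if every \(h_v\) agrees almost everywhere with a decreasing function. These copulas form the class \(\cC^\uparrow\). For general \(C\), let \(h_v^*\colon I\to I\) be the \emph{decreasing rearrangement} of \(h_v\): the decreasing function, unique up to null sets, that has the same distribution under \(\lambda\) as \(h_v\). We study the two objects
\begin{equation}\label{eq:def}
 C^\uparrow(v,u):=\int_0^u h_v^*(t)\de t
 \qquad\text{and}\qquad
 \cT(C)(v,u):=\int_0^1\min\{h_v(t),u\}\de t .
\end{equation}

The first is the \emph{increasing rearranged copula} of \cite{AR21,SDS}. By its definition, \(C^\uparrow=C\) whenever \(C\) is SI. Rearranged dependence measures are functionals of \(C^\uparrow\).

The second is the \emph{upper product transform} of \cite{Ansari}, namely the upper product \(C\vee\Pi\) in the sense of \cite{AR18}. It averages over \(t\) the comonotone couplings of the law of \(Y\) given \(X=t\) with the uniform law. For this reason, Wasserstein correlations with convex costs are functionals of \(\cT(C)\); see \cite[Proposition 1.2]{Ansari}.

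\subsection{The upper product transform \texorpdfstring{\(\cT\)}{T} as a reflection}

The following two statements are Theorems 1.1 and 1.3 of \cite{Ansari}. The first describes the range of \(\cT\) and the two extreme forms of dependence. We write \(\cT^2=\cT\circ\cT\).

\begin{theorem}[Range and extreme cases; Ansari]\label{thm:char}
The transform \(\cT\) has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{char1} \(\cT(\cC)=\{C^\uparrow\mid C\in\cC\}=\cC^\uparrow\).
\item\label{char2} For \(C\in\cC\): \(\;C=\Pi\iff\cT(C)=M\iff\cT^2(C)=\Pi\).
\item\label{char3} For \(C\in\cC\): \(\;C\) is a perfect dependence copula \(\iff\cT(C)=\Pi\iff\cT^2(C)=M\).
\end{enumerate}
\end{theorem}

The second is the central result. It says that \(\cT\) interchanges the two objects in \eqref{eq:def}.

\begin{theorem}[Reflection theorem; Ansari]\label{thm:main}
Every \(C\in\cC\) satisfies \(\cT^2(C)=C^\uparrow\) and \(\cT(C^\uparrow)=\cT(C)\).
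\end{theorem}

The term reflection also has a metric meaning \cite[Theorem 3.4(ii)]{Ansari}, which our argument recovers. Let \(d_1(C,D):=\int_0^1\int_0^1|\partial_2C(v,t)-\partial_2D(v,t)|\de t\de v\) be the metric of \cite{Trutschnig}.

\begin{corollary}[Isometry; Ansari]\label{cor:iso}
For all \(C,D\in\cC\), we have \(d_1(\cT(C),\cT(D))=d_1(C^\uparrow,D^\uparrow)\). In particular, \(\cT\) restricts to an isometric involution of \((\cC^\uparrow,d_1)\).
\end{corollary}

The idea of our proof is that the two assertions of Theorem \ref{thm:main} are boundary cases of one symmetric formula,
\begin{equation}\label{eq:exchange}
 \int_0^a\min\{\partial_2C^\uparrow(v,t),b\}\de t
 =\int_0^b\min\{\partial_2\cT(C)(v,s),a\}\de s,
 \qquad v,a,b\in I.
\end{equation}
For \(b=1\) it reads \(C^\uparrow=\cT^2(C)\), and for \(a=1\) it reads \(\cT(C^\uparrow)=\cT(C)\). It holds because both sides are the area of the same set; see Figure \ref{fig:area}.

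\subsection{Comparison with earlier arguments}

The proof of Theorem \ref{thm:main} in \cite{Ansari} starts by differentiating \(\cT(C)\) under the integral sign (Lemma 2.3 there). It then builds a second operator \(\cS\) from generalized inverses of right-continuous copula derivatives (Definition 2.5), shows that \(\cS\) interchanges \(\cT(C)\) and \(C^\uparrow\) (Proposition 2.7), and identifies \(\cS\) with \(\cT\) on \(\cC^\uparrow\) (Corollary 3.3). That \(\cT(C)\) and \(C^\uparrow\) are copulas is taken from earlier work. The characterizations in Theorem \ref{thm:char} are deduced from a comparison theorem for the Schur order (Theorem 5.1 there), which rests on the Hardy--Littlewood--P\'olya theorem and the stop-loss description of the convex order. A general theory of this order is developed in \cite{AF}.

A second route is available from Siburg \cite[Lemma 2.2(e)]{Siburg}; see also \cite{OR}. In our notation, his duality formulas are
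\[
 \cT(C)(v,b)=\min_{a\in I}\{v+ab-C^\uparrow(v,a)\},\qquad
 C^\uparrow(v,a)=\min_{b\in I}\{v+ab-\cT(C)(v,b)\}.
\]
Once \(\cT(C)\) is known to be an SI copula, one can apply the first formula to \(\cT(C)\) and compare with the second to get \(\cT^2(C)=C^\uparrow\). Here the work lies in the two formulas, which are derived from the Rockafellar--Uryasev representation of expected shortfall and the Fenchel--Moreau theorem.

We replace these tools by one application of Fubini's theorem. No function is inverted or conjugated, so jumps and flat pieces need no attention. The fact that \(C^\uparrow\) is a copula comes out as a by-product, and Theorem \ref{thm:char} follows without comparing copulas in any order.

Our contribution is this shorter derivation, and its ingredients are known. The picture of a reflection in the diagonal and the formula \(\partial_2\cT(C)(v,s)=\lambda(h_v>s)\) are Ansari's. Lemma \ref{lem:area} is a truncated layer-cake formula, the continuous analogue of counting a Ferrers diagram by rows and by columns. It is an integrated form of the classical fact that passing to \(s\mapsto\lambda(h>s)\) twice yields \(h^*\); see \cite[Chapter 2]{BS}. The description of independence by constant \(h_v\), and of perfect dependence by \(\{0,1\}\)-valued \(h_v\), is standard as well; see, e.g., \cite[Section 1.4]{AF} and \cite[Section 2.1]{Siburg}. What we use of these facts is proved below.

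\subsection{Structure of the paper}

Section \ref{sec:area} expresses the copula axioms through derivatives and gives the area identity. Section \ref{sec:proofs} proves the results stated above, and Section \ref{sec:conclusion} concludes. The further results of \cite{Ansari} on contraction, fixed points, ordering and continuity are neither used nor reproved.

\section{Copula derivatives and areas}\label{sec:area}

\subsection{Basic concepts}

A function \(C\colon I^2\to I\) is a copula precisely when \(C(v,0)=C(0,v)=0\) and \(C(v,1)=C(1,v)=v\) for all \(v\), and \(C(w,\cdot)-C(v,\cdot)\) is increasing for \(v\le w\). Each section \(C(v,\cdot)\) is then increasing and \(1\)-Lipschitz. Hence \(C(v,u)=\int_0^uh_v(t)\de t\), where we take \(h_v\) to be a Borel function from \(I\) to \(I\), and
\begin{equation}\label{eq:axioms}
 \int_0^1h_v(t)\de t=v,\qquad h_v\le h_w\ \text{ almost everywhere whenever } v\le w .
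\end{equation}
Conversely, any Borel functions \(h_v\colon I\to I\) with \eqref{eq:axioms} define a copula by \(C(v,u):=\int_0^uh_v(t)\de t\), and \(\partial_2C(v,\cdot)=h_v\) almost everywhere. Indeed, the first condition forces \(h_0=0\) and \(h_1=1\) almost everywhere and so gives the boundary values, while the second gives the monotonicity. Null sets are allowed to depend on \(v\) and \(w\).

If \((Y,X)\sim C\), then
\begin{equation}\label{eq:cond}
 P(Y\le v,\,X\in B)=\int_Bh_v(t)\de t\qquad\text{for all Borel sets } B\subseteq I,
\end{equation}
since both sides are measures in \(B\) that agree on the intervals \([0,u]\).

\subsection{An area identity for decreasing functions}

\begin{lemma}[Columns and rows]\label{lem:area}
Let \(f\colon I\to I\) be decreasing and put \(g(s):=\lambda(f>s)\). Then
\begin{equation}\label{eq:area}
 \int_0^a\min\{f(t),b\}\de t=\int_0^b\min\{g(s),a\}\de s\qquad\text{for all } a,b\in I.
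\end{equation}
\end{lemma}

\begin{proof}
Consider the Borel set \(A_f:=\{(t,s)\in I^2\mid s<f(t)\}\). Its vertical section at \(t\) is \([0,f(t))\). Since \(f\) is decreasing, its horizontal section at \(s\) is \([0,g(s))\) or \([0,g(s)]\). By Fubini's theorem, both sides of \eqref{eq:area} equal the area of \(A_f\cap([0,a]\times[0,b])\).
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.8]
\fill[gray!15] (0,0)--(0,.92)--(.2,.85)--(.38,.55)--(.55,.55)--(.55,.33)--(1,.08)--(1,0)--cycle;
\fill[blue!25] (0,0)--(0,.7)--(.29,.7)--(.38,.55)--(.55,.55)--(.55,.33)--(.73,.23)--(.73,0)--cycle;
\draw (0,0) rectangle (1,1);
\draw[thick] (0,.92)--(.2,.85)--(.38,.55)--(.55,.55);
\draw[thick] (.55,.33)--(1,.08);
\draw[dashed] (0,.7)--(.73,.7)--(.73,0);
\draw[very thick,blue] (.15,0)--(.15,.7);
\draw[very thick,red] (0,.44)--(.55,.44);
\node[below] at (.73,0) {\(a\)};
\node[below] at (.15,0) {\(t\)};
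\node[below] at (1,0) {\(1\)};
\node[left] at (0,.7) {\(b\)};
\node[left] at (0,.44) {\(s\)};
\node[left] at (0,1) {\(1\)};
\node at (.28,.87) {\(f\)};
\end{tikzpicture}
\caption{The part of \(A_f\) inside \([0,a]\times[0,b]\). Its column at \(t\) has length \(\min\{f(t),b\}\), and its row at \(s\) has length \(\min\{g(s),a\}\).}
\label{fig:area}
\end{figure}

\section{Proofs of Section \ref{sec:intro}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put \(g_v(s):=\lambda(h_v>s)=\lambda(h_v^*>s)\). We use Lemma \ref{lem:area} with \(f=h_v^*\) and \(g=g_v\). As \(h_v\) and \(h_v^*\) have the same distribution, the case \(a=1\) gives
\begin{equation}\label{eq:first}
 \cT(C)(v,b)=\int_0^1\min\{h_v^*(t),b\}\de t=\int_0^bg_v(s)\de s .
\end{equation}
The functions \(g_v\colon I\to I\) are decreasing. They satisfy \eqref{eq:axioms}, because \(\int_0^1g_v=\cT(C)(v,1)=v\) and because \(h_v\le h_w\) almost everywhere implies \(g_v\le g_w\). So \(\cT(C)\) is an SI copula with derivatives \(g_v\). Now the case \(b=1\) gives
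\[
 \cT^2(C)(v,a)=\int_0^1\min\{g_v(s),a\}\de s=\int_0^ah_v^*(t)\de t=C^\uparrow(v,a).
\]
In particular, \(C^\uparrow\) is a copula. Its derivatives are the \(h_v^*\), so the middle term of \eqref{eq:first} is \(\cT(C^\uparrow)(v,b)\). Thus \(\cT(C^\uparrow)=\cT(C)\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
\ref{char1}: We have just seen that \(\cT(C)\) is always an SI copula. Since every SI copula is its own rearrangement,
\[
 \cT(\cC)\subseteq\cC^\uparrow\subseteq\{C^\uparrow\mid C\in\cC\}=\cT^2(\cC)\subseteq\cT(\cC).
\]

\ref{char2} and \ref{char3}: From \(\partial_2\Pi(v,t)=v\) we get \(\cT(\Pi)=M\), and hence \(\cT(M)=\Pi^\uparrow=\Pi\). By Theorem \ref{thm:main}, \(\cT\) also interchanges \(\cT(C)\) and \(\cT^2(C)=C^\uparrow\). This proves the second equivalence in both statements. It remains to decide when \(C^\uparrow\) equals \(\Pi\) or \(M\). Equalities between functions of \(t\) are understood almost everywhere.

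We have \(C^\uparrow=\Pi\) if and only if \(h_v^*=v\) for all \(v\). By equality of distributions, this means \(h_v=v\) for all \(v\), that is, \(C=\Pi\).

Likewise, \(C^\uparrow=M\) if and only if \(h_v^*=\1_{[0,v]}\) for all \(v\). This means that each \(h_v\) is the indicator of a Borel set \(B_v\), whose measure is \(v\) by \eqref{eq:axioms}. If \(Y=\varphi(X)\) almost surely, then \eqref{eq:cond} shows that this holds with \(B_v=\{\varphi\le v\}\). Conversely, let \(h_v=\1_{B_v}\) for all \(v\). By \eqref{eq:cond}, the events \(\{Y\le v\}\) and \(\{X\in B_v\}\) and their intersection all have probability \(v\), so the two events coincide almost surely. Therefore
\[
 Y=\inf\{v\in\mathbb{Q}\cap I\mid X\in B_v\}\quad\text{almost surely},
\]
where \(\inf\emptyset:=1\). The right-hand side is a Borel function of \(X\).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iso}]
Fix \(v\). Let \(f=h_v^*\) and \(g=g_v\) be as above, and let \(\tilde f\) and \(\tilde g\) be the corresponding functions for \(D\). All sections of \(A_f\) and \(A_{\tilde f}\) are initial intervals of \(I\). Measuring the symmetric difference of these two sets by columns and by rows therefore gives \(\int_0^1|f-\tilde f|=\int_0^1|g-\tilde g|\). Integration over \(v\) yields \(d_1(C^\uparrow,D^\uparrow)=d_1(\cT(C),\cT(D))\). The last assertion follows because \(\cT(\cC)=\cC^\uparrow\) and \(\cT^2(C)=C^\uparrow=C\) for \(C\in\cC^\uparrow\).
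\end{proof}

\begin{remark}[Predictor and noise]
With \(f=\partial_2C^\uparrow(v,\cdot)\) and \(g=\partial_2\cT(C)(v,\cdot)\), identity \eqref{eq:area} becomes \eqref{eq:exchange}. To interpret it, let \(C\) be SI and generate \((Y,X)\sim C\) by the conditional quantile construction \(Y=F_{Y|X}^{-1}(U)\), with uniform noise \(U\) independent of \(X\), as in \cite[Proposition 1.2]{Ansari}. The left-hand side of \eqref{eq:exchange} is then \(P(Y\le v,\,X\le a,\,U\le b)\), a trivariate lifting of \(C\) and \(\Pi\) of the kind studied in \cite{DKQS}. The right-hand side is the same expression for \(\cT(C)\), with \(a\) and \(b\) swapped. Thus, on SI copulas, \(\cT\) exchanges the roles of predictor and noise.

For the Gaussian copula with parameter \(\varrho\in[0,1]\), this construction reads
\[
 \Phi^{-1}(Y)=\varrho\,\Phi^{-1}(X)+\sqrt{1-\varrho^2}\,\Phi^{-1}(U),
\]
where \(\Phi\) is the standard normal distribution function. This explains the rule \(\varrho\mapsto\sqrt{1-\varrho^2}\) in \cite[Example 3.6]{Ansari}.
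\end{remark}

\section{Conclusion}\label{sec:conclusion}

At each level \(v\), the sections \(C^\uparrow(v,\cdot)\) and \(\cT(C)(v,\cdot)\) are the two marginal distribution functions of Lebesgue measure on the region under \(h_v^*\). All rows and columns of this region start at the axes, so \(\cT\) leads from either marginal to the other. This symmetry gives the reflection theorem and the isometry. Independence corresponds to the horizontal strips \(I\times[0,v]\), and perfect dependence to the vertical strips \([0,v]\times I\).

\end{document}
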